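# Minimax rates for the estimation of smooth regression level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax risk in volume of the symmetric difference is studied for a regression level set whose boundary is at least as smooth as the regression function. Its exact exponent is obtained in every dimension $d\ge2$ and for any number of additional unlabeled covariates, the design density being only bounded above and below. Beyond a critical dimension a new rate appears, even for a half-space, with a correction of order $\exp(-\Theta(\sqrt{\log n}))$. The case of an unknown level defined by a probability is also treated.

## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$, let $f$ be the density of $X$, and put $r(x)=\mathbb E[Y\mid X=x]$. Many decisions, such as choosing a treatment or classifying a point, only require the level set $\mathcal L(t)=\{x: r(x)\ge t\}$ (Scott and Davenport, 2007). Its boundary can be much simpler than $r$. In the binary response model of Manski (1985), for instance, $Y=\operatorname{sign}(\theta\cdot X+e)$ where $e$ has conditional median zero. The boundary of $\mathcal L(0)$ is then a hyperplane, however irregularly the law of $e$ depends on $X$. Moreover, $Y$ is often costly while $X$ is cheap, so that covariates without response are available.

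Write $\beta$ for the smoothness of $r$, $\gamma$ for that of the boundary, and $\kappa=(d-1)/\gamma$. When $r$ crosses the level with a nonzero slope, earlier results fall into three groups.

Plug-in estimators use $\beta$ alone and converge at the rate $n^{-\beta/(2\beta+d)}$ (Audibert and Tsybakov, 2007; Rigollet and Vert, 2009). Following Cadre (2006) and Laloë and Servien (2013), Dau et al. (2020) found the exact limit of the error of the kernel estimator when $r$ and $f$ are of class $C^2$. The design enters this limit only through its values on the boundary. They point out that the rate, at best $n^{-2/(d+4)}$, suffers from the curse of dimensionality.

Excess mass estimators use $\gamma$ alone, and the optimal rate is then $n^{-1/(3+\kappa)}$ (Cavalier, 1997; Tsybakov, 1997; Mammen and Tsybakov, 1999). For a hyperplane this is the cube root rate of Kim and Pollard (1990).

Finally, Horowitz (1992, 1993) combines a hyperplane with a smooth $r$ and obtains the optimal rate $n^{-\beta/(2\beta+1)}$, which is free of the dimension. His assumptions include smoothness of the design.

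Our aim is to determine how much of the curse of dimensionality is unavoidable when both $\beta$ and $\gamma$ are used, under the usual condition that $f$ is bounded above and below. For $1<\beta\le\gamma\le\infty$, we prove that the minimax risk is $n^{-\rho+o(1)}$ with

$$\rho=\min\left\{\frac1{2+\kappa+1/\beta},\ \frac{1+(\beta-1)/d}{3+\kappa}\right\}.$$

The first term contains the three rates above as extreme cases. To our knowledge the second is new. It is the smaller one exactly when $(d-1)(1/\beta-1/\gamma)>2$, and it is caused by the design. Thus Horowitz's rate needs no smoothness of $f$ if $d\le2\beta+1$, and cannot be attained without it if $d>2\beta+1$. We also find how the rate improves with unlabeled covariates.

Several ideas come from functional estimation. Coupled perturbations of the design and of the regression function appear in Robins et al. (2009), and Kennedy et al. (2024) find an elbow for a smooth treatment effect with rough nuisance functions. Lemma 5 is a variant of the expansion of an inverse Gram matrix behind higher order influence functions (Robins et al., 2008). For moment matching, see Lepski et al. (1999) and Wu and Yang (2019); Aronow and Lopatto (2026) use it for variance estimation under rough design. The steps specific to level sets are the transport of responses onto a candidate boundary, and a prior which hides a displacement of the boundary layer by layer.

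Section 2 sets the framework. The results are stated and discussed in Section 3, and proved in Section 4.

## 2 Definitions, notations and assumptions

Let $d\ge2$ and $\Omega=[0,1]^{d-1}\times[-\frac12,\frac12]$, with points written $x=(u,z)$. The pair $(X,Y)$ takes values in $\Omega\times[-1,1]$. We observe $n$ copies of $(X,Y)$ and $N-n\ge0$ further copies of $X$, all independent. The usual setting is $N=n$. Lebesgue measure is denoted by $\lambda$.

For $s>0$ and $k=\lceil s\rceil-1$, let $\|g\|_s$ be the largest of the sup norms of the partial derivatives of $g$ of order at most $k$ and of the $(s-k)$-Hölder constants of those of order $k$. Put $\Sigma(s,L)=\{g:\|g\|_s\le L\}$. By convention, $\Sigma(\infty,L)$ is the set of affine functions, "degree less than $\infty$" means degree at most one, and $1/\infty=0$.

Fix $1<\beta<\infty$, $\beta\le\gamma\le\infty$, $L\ge1$, $0<c_0\le1/4$ and $0<f_-<1<f_+$. For a level $|t|\le1/8$, consider the following conditions.

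- Assumptions on the regression function:

  **A0** $\mathcal L(t)=\{(u,z)\in\Omega:z\ge b(u)\}$ with $b\in\Sigma(\gamma,L)$ and $|b|\le1/8$;

  **A1** $r\in\Sigma(\beta,L)$;

  **A2** $|r(u,z)-t|\ge c_0|z-b(u)|$ on $\Omega$.

- Assumption on the design:

  **A3** $f_-\le f\le f_+$ on $\Omega$.

A0 is the classical boundary fragment model; closed boundaries are covered by Corollary 3. A2 excludes a plateau at the level $t$. No condition links $f$ to $r$. The minimax risk is

$$R_{n,N}=\inf_{\widehat{\mathcal L}}\ \sup\ \mathbb E\,\lambda\big(\widehat{\mathcal L}\,\Delta\,\mathcal L(t)\big),$$

where the supremum is over the laws satisfying A0–A3, and estimators may be randomized. With $\kappa=(d-1)/\gamma$, set

$$\delta_1=n^{-\frac1{2+\kappa+1/\beta}},\qquad \delta_2=\big(nN^{(\beta-1)/d}\big)^{-\frac1{3+\kappa}},\qquad N_*=\delta_1^{-d/\beta}=n^{\frac d{2\beta+1+\kappa\beta}}.$$

Then $\delta_2=\delta_1(N_*/N)^{\frac{\beta-1}{d(3+\kappa)}}$, so $\delta_2>\delta_1$ if and only if $N<N_*$. The letters $c,C$ denote positive constants depending only on $d,\beta,\gamma,L,c_0,f_-,f_+$.

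## 3 Theoretical results

### 3.1 Known $t$

**Theorem 1.** *Under A0–A3, the following hold for all large $n$ and all $N\ge n$.*

1. *If $N\ge N_*$, then $c\,\delta_1\le R_{n,N}\le C\delta_1$.*
2. *If $N<N_*$, then*
$$c\max\Big\{\delta_1,\ \delta_2\,e^{-C\sqrt{\log n}}\Big\}\le R_{n,N}\le C\,\delta_2\,e^{-c\sqrt{\log(N_*/N)}}.$$
3. *If in addition $f$ is known, or is required to belong to $\Sigma(\beta-1,L)$, the minimax risk lies between $c\,\delta_1$ and $C\delta_1$ for every $N$.*

*The lower bounds hold with $Y\in\{-1,1\}$. For the excess risk $\int_{\widehat{\mathcal L}\Delta\mathcal L(t)}|r-t|f$, the same statements hold with all bounds squared.*

When $N\le N_*^{1-\epsilon}$ for a fixed $\epsilon>0$, part 2 gives $R_{n,N}=\delta_2\exp(-\Theta(\sqrt{\log n}))$. The correction is therefore a feature of the problem, and cannot be replaced by a power of $\log n$.

### 3.2 Unknown $t$

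Suppose now that the level is only specified by $\mathbb P(r(X)\ge t)=p$. As neighbouring levels are involved, we strengthen A2:

**A2'** $\partial_zr\ge c_0$ on $\Omega$.

Only the boundary at the true level is assumed to have smoothness $\gamma$.

**Theorem 2.** *Let $\gamma<\infty$. Let $\mathcal P_p$ be the set of laws satisfying A0, A1, A2' and A3 at some level $|t|\le1/8$ such that $\mathbb P(r(X)\ge t)=p$.*

1. *There are estimators $\hat t$ and $\widehat{\mathcal L}$, using $p$ but not $t$, such that $\mathbb E|\hat t-t|$ and $\mathbb E\lambda(\widehat{\mathcal L}\Delta\mathcal L(t))$ satisfy the upper bounds of parts 1 and 2 of Theorem 1, uniformly over $\mathcal P_p$.*
2. *The lower bounds of these two parts hold for the estimation of $\mathcal L(t)$ over $\mathcal P_{1/2}$.*

### 3.3 Discussion of the results

For $\beta=2$, the smoothness considered by Dau et al. (2020), and $N=n$, the minimax exponents are as follows.

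| Boundary | Lipschitz or known design | Bounded design |
|---|---|---|
| $\gamma=2$ | $\frac2{d+4}$ | $\frac2{d+4}$ |
| $\gamma=4$ | $\frac4{d+9}$ | $\min\{\frac4{d+9},\frac{4(d+1)}{d(d+11)}\}$ |
| hyperplane | $\frac25$ | $\min\{\frac25,\frac{d+1}{3d}\}$ |

- The plug-in rate is optimal only when $\gamma=\beta$. Any extra smoothness of the boundary gives a polynomial gain.
- The dimension acts through the boundary, by way of $\kappa$, and through the spacing $N^{-1/d}$ of the covariates. The second effect persists for a half-space.
- A total of $N_*$ covariates removes the second effect, and $N_*e^{-C\sqrt{\log n}}$ are necessary. For a half-space and $\beta=2$, one has $N_*=n^{d/5}$.
- Göpfert et al. (2019, Section 3.2) ask whether unlabeled data can improve a minimax classification rate over a fixed class that does not relate the marginal to the labels. Half-spaces with $d>2\beta+1$ give such a class.

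The fragment model is not essential.

**Corollary 3.** *Let $\gamma<\infty$ and replace A0 and A2 by the following conditions. The set $\{|r-t|\le c_0\}$ is at distance at least $c_0$ from $\partial\Omega$, and $\|\nabla r\|\ge c_0$ on it. Some $g\in\Sigma(\gamma,L)$ satisfies $g=0$ and $\|\nabla g\|\ge c_0$ on $r^{-1}\{t\}$. Then the upper bounds of Theorem 1 remain valid. So do the lower bounds, if $L$ is large enough and $c_0$ small enough.*

Three questions are left open: the exact constant in front of $\sqrt{\log n}$, the rate for designs of smoothness strictly between $0$ and $\beta-1$, and adaptation, since our estimators use the parameters of the class.

## 4 Proofs

### 4.1 Proof of Theorem 1

Throughout, $n$ is large and unnumbered constants may change between occurrences.

**Sketch of the proof.** Take a candidate boundary over a cube of side $H$, and the observations within vertical distance $w$ of it. We move each response onto the candidate by subtracting the increment of a polynomial fitted to $r$ at a scale $\ell\ge w$. The average of the moved responses indicates how to correct the candidate, with an error of order

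$$H^\gamma+w\ell^{\beta-1}+(nwH^{d-1})^{-1/2}.$$

If $\ell=w$ is possible, optimizing gives $\delta_1$. But least squares needs $\ell\gtrsim N^{-1/d}$, and this constraint gives $\delta_2$. The noise of the fit is damped by $w/\ell$, which allows us to go slightly below $N^{-1/d}$.

For the lower bound, we correlate the slope of $r$ with an imbalance of $f$ between the two sides of the boundary. For an isolated observation, this has the same effect as a displacement of the boundary. Nearby observations would reveal the difference. A random factor in $f$ cancels this information for groups of $2$ to $K\approx\sqrt{\log N}$ points, and larger groups are too rare to matter.

**Proof of Theorem 1.** Apply Proposition 7 with $\tau=t$ and $\varepsilon=1/2$. By Taylor's formula we can take $e=CH^\gamma\le C\delta$, or $e=0$ if $\gamma=\infty$. This gives $\mathbb E\|\hat b-b\|_{L^2}^2\le C\delta^2$, with $\delta$ as in (2). The set $\widehat{\mathcal L}=\{z\ge\hat b(u)\}$ has loss $\|\hat b-b\|_{L^1}$ and excess risk at most $C\|\hat b-b\|_{L^2}^2$. This proves the upper bounds in parts 1 and 2, and in part 3 for smooth $f$. If $f$ is known, simulate $\lceil N_*\rceil$ covariates and use part 1.

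The lower bounds are Propositions 8 and 11. By A2, $\lambda\{|r-t|\le s\}\le2s/c_0$, so the excess risk of any set $G$ is at least $c\lambda(G\Delta\mathcal L(t))^2$. Jensen's inequality gives the squared lower bounds. $\square$

#### Upper bounds

If $N<2n$, we discard the unlabeled points and take $N=n$, which affects only the constants. Keep a Poisson$(n/2)$ number of pairs and an independent Poisson$((N-n)/2)$ number of unlabeled points. There are enough data outside an event of probability $Ce^{-cn}$, which is negligible because the losses are bounded.

Give the mark $W=(N/n)Y$ to labeled points and $W=0$ to the others. We obtain an independently marked Poisson process of intensity $(N/2)f$, with

$$\mathbb E[W\mid X]=r(X),\qquad\mathbb E[W^2\mid X]\le\sigma^2:=N/n.\tag{1}$$

Such a process with intensity $\nu f$ is called a *sample of size $\nu$*. Random thinning splits it into independent samples of any sizes adding up to $\nu$.

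For a cube $Q\subset\Omega$, let $\|\cdot\|_Q$ be the norm of $L^2(Q,dx/\lambda(Q))$. Let $\phi_Q$ be an orthonormal basis of the polynomials of degree less than $\beta$, obtained by rescaling a fixed basis. We identify polynomials with their coefficient vectors. Let $r_Q$ be the Taylor polynomial of $r$ of degree $\lceil\beta\rceil-1$ at the centre of $Q$. For a sample of size $\nu$, put

$$\hat M_Q=\frac1{\nu\lambda(Q)}\sum_{X_i\in Q}\phi_Q(X_i)\phi_Q(X_i)^\top,\qquad \hat v_Q=\frac1{\nu\lambda(Q)}\sum_{X_i\in Q}\phi_Q(X_i)W_i.$$

Their means are denoted by $M_Q$ and $v_Q$. The spectrum of $M_Q$ lies in $[f_-,f_+]$. Let $A_Q$ be the event that the spectrum of $\hat M_Q$ lies in $[f_-/2,2f_+]$. Set $G_Q=\hat M_Q^{-1}\hat v_Q$ on $A_Q$, and $G_Q=0$ otherwise.

**Lemma 4.** *There is $C_0\ge1$ such that, if $Q$ has side $\ell_0$ and $\nu\ell_0^d\ge C_0$, then $\mathbb P(A_Q^c)\le C/(\nu\ell_0^d)\le1/2$ and*

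$$\big\|\mathbb E[G_Q\mid A_Q]-r_Q\big\|_Q\le C\ell_0^\beta,\qquad\mathbb E\big[\|G_Q-r_Q\|_Q^2\mid A_Q\big]\le C\Big(\ell_0^{2\beta}+\frac{\sigma^2}{\nu\ell_0^d}\Big).$$

*Proof.* The entries of $\hat M_Q$ have variance at most $C/(\nu\ell_0^d)$, so Chebyshev's inequality gives the first claim. The event $A_Q$ depends only on the covariates, and on it $Q$ contains at most $2f_+\nu\ell_0^d$ points. Given the covariates, $G_Q-r_Q$ has mean $\hat M_Q^{-1}(\nu\ell_0^d)^{-1}\sum_{X_i\in Q}\phi_Q(X_i)(r-r_Q)(X_i)$, of norm at most $C\ell_0^\beta$. By (1), its covariance is at most $\sigma^2\hat M_Q^{-1}/(\nu\ell_0^d)$. $\square$

**Lemma 5.** *In the setting of Lemma 4, divide $Q$ into cubes $Q'$ of side $\ell=\ell_0/m$, where $m\ge2$ is an integer. From $G_Q$ and the points in $Q$ of a second sample of size $\nu$, one can compute polynomials $G_{Q'}$ such that*

$$\big\|\mathbb E[G_{Q'}\mid A_Q]-r_{Q'}\big\|_{Q'}\le C\ell^\beta,\qquad\mathbb E\big[\|G_{Q'}\|_{Q'}^2\mid A_Q\big]\le\sigma^2e^{C_1\log^2m}.$$

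*Proof.* Choose an integer $K\le C\log m$ with $(1-f_-/f_+)^K\le m^{-\beta}$. Split the second sample into $K$ samples of size $\nu/K$. Starting from $G^{(0)}=G_Q$, written in the basis $\phi_{Q'}$, define

$$G^{(k)}=G^{(k-1)}+f_+^{-1}\big(\hat v^{(k)}_{Q'}-\hat M^{(k)}_{Q'}G^{(k-1)}\big),\qquad G_{Q'}=G^{(K)}.$$

The polynomial $\Pi=M_{Q'}^{-1}v_{Q'}$ is the projection of $r$ in $L^2(Q',f)$, so $\|\Pi-r_{Q'}\|_{Q'}\le C\ell^\beta$. By independence,

$$\mathbb E[G^{(K)}\mid A_Q]-\Pi=(\mathrm{Id}-M_{Q'}/f_+)^K\big(\mathbb E[G_Q\mid A_Q]-\Pi\big).$$

By Lemma 4 and the equivalence of norms on polynomials, $\mathbb E[G_Q\mid A_Q]$ is within $C\ell_0^\beta$ of $r$ uniformly on $Q$. The right side therefore has norm at most $Cm^{-\beta}\ell_0^\beta=C\ell^\beta$.

Next, $\mathbb E\|\hat M^{(k)}_{Q'}\|^2\le C(1+K/(\nu\ell^d))\le CKm^d$, and likewise $\mathbb E\|\hat v^{(k)}_{Q'}\|^2\le C\sigma^2Km^d$. Hence $s_k=\mathbb E[\|G^{(k)}\|_{Q'}^2\mid A_Q]$ satisfies $s_0\le C\sigma^2$ and $s_k\le CKm^d(s_{k-1}+\sigma^2)$. It follows that $s_K\le\sigma^2(CKm^d)^{K+1}\le\sigma^2e^{C_1\log^2m}$. $\square$

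We now fix the parameters. Let $h=N_*^{-1/d}$.

- If $N\ge N_*$, put $m=1$ and $\ell_*=h$.
- If $N<N_*$, put $m=\lfloor\exp(c_1\sqrt{\log(N_*/N)})\rfloor$ and $\ell_*=N^{-1/d}/m$.

In both cases set

$$\delta=(\ell_*^{\beta-1}/n)^{\frac1{3+\kappa}},\qquad w=\delta\,\ell_*^{1-\beta},\qquad H=1/\lceil\delta^{-1/\gamma}\rceil.\tag{2}$$

Thus $\delta=\delta_1$ in the first case, and $\delta=\delta_2m^{-(\beta-1)/(3+\kappa)}$ in the second. Moreover,

$$nwH^{d-1}\asymp\delta^{-2},\qquad w/\ell_*=(h/\ell_*)^{\beta-\frac{\beta-1}{3+\kappa}},$$

and the last exponent is at least one. If $m=1$, then $h\le\ell_*$. If $m\ge2$, then $h/\ell_*=m(N/N_*)^{1/d}\le m\exp(-\log^2m/(dc_1^2))$. So for $c_1$ small enough we always have

$$h\le\ell_*,\qquad\delta\ge\delta_1\ge n^{-1/2},\qquad (w/\ell_*)^2e^{C_1\log^2m}\le1.\tag{3}$$

Partition $[0,1]^{d-1}$ into cubes $D$ of side $H$. On each of them, let $\psi$ be a rescaled orthonormal basis of the polynomials of degree less than $\gamma$ in $L^2(D,H^{1-d}du)$. Call a level $\tau$ *admissible* if

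$$r(u,z)-\tau=a(u,z)(z-b_\tau(u)),\qquad c_0\le a\le L,\quad|b_\tau|\le1/4.$$

By A0–A2, $t$ is admissible, with $b_t=b$.

**Proposition 6.** *Let $\tau$ be admissible, let $\tilde b:D\to[-\frac38,\frac38]$ be a given measurable function, and let $(\log n)^{-6}\le\varepsilon\le1/2$. From a sample of size $\varepsilon N$ one can compute a vector $S$ such that*

$$\mathbb E\Big\|S-H^{1-d}\int_D\psi\,\varrho\,(\tilde b-b_\tau)\,du\Big\|^2\le C\varepsilon^{-C}\delta^2,$$

*where $\varrho$ is a deterministic function with values in $[c_0f_-/2,\,2Lf_+]$. If $f\in\Sigma(\beta-1,L)$ and $\tau=t$, this holds with the parameters of the case $N\ge N_*$, whatever $N$ is.*

*Proof.* Split the sample into three samples of size $\nu=\varepsilon N/3$. Let $\ell_0$ be the reciprocal of an integer, lying between $m\ell_*(3C_0/\varepsilon)^{1/d}$ and twice this number. Then $\nu\ell_0^d\ge C_0$, and $\nu\ell_0^d\le2^dC_0$ if $m\ge2$. Also $\ell=\ell_0/m$ satisfies $w\le\ell_*\le\ell\le C\varepsilon^{-1/d}\ell_*$.

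Partition $\Omega$ into cubes $Q$ of side $\ell_0$, and compute $A_Q$ and $G_{Q'}$ from the first two samples. If $m=1$, take $Q'=Q$. Let $Q(x)$ and $Q'(x)$ be the cubes containing $x$. Put

$$\mathcal S=\{(u,z):u\in D,\ |z-\tilde b(u)|\le w\},\qquad\pi(u,z)=(u,\tilde b(u)),\qquad\mu=2\nu wH^{d-1}.$$

With the third sample, and $X_i=(U_i,Z_i)$, define

$$S=\frac1\mu\sum_{X_i\in\mathcal S}\mathbf 1_{A_{Q(X_i)}}\,\psi(U_i)\Big[W_i-\tau-G_{Q'(X_i)}(X_i)+G_{Q'(X_i)}(\pi X_i)\Big].$$

For $x\in\mathcal S\cap Q'$, the segment from $x$ to $\pi x$ has length at most $w\le\ell$. Bounding derivatives along it gives, for every polynomial $P$ of degree less than $\beta$,

$$|P(x)-P(\pi x)|\le C\frac w\ell\|P\|_{Q'},\qquad|(r-r_{Q'})(x)-(r-r_{Q'})(\pi x)|\le Cw\ell^{\beta-1}.\tag{4}$$

*Mean.* By (4) and Lemmas 4 and 5,

$$\mathbb ES=\frac1{2wH^{d-1}}\int_{\mathcal S}\mathbb P(A_{Q(x)})f(x)\,\psi(u)\,(r(\pi x)-\tau)\,dx+O(w\ell^{\beta-1}).$$

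The main term has the required form, with

$$\varrho(u)=\frac{a(u,\tilde b(u))}{2w}\int_{|z-\tilde b(u)|\le w}\mathbb P(A_{Q(u,z)})f(u,z)\,dz.$$

*Variance.* Write $\mu S=\sum_QS_Q$ according to the cube containing $X_i$. The $S_Q$ are independent. Let $\mu_Q=\nu\lambda(\mathcal S\cap Q)$, so that $\mu_Q\le\nu\ell_0^d$ and $\sum\mu_Q=\mu$. The variance of a vector means the trace of its covariance.

Suppose that $m=1$, and condition on the first sample. The conditional variance of $S_Q$ is at most $C\mu_Q(\sigma^2+\|G_Q\|_Q^2)$, whose mean is at most $C\sigma^2\mu_Q$. By (4), the conditional mean of $S_Q$ is $\mathbf 1_{A_Q}(\xi_1+\xi_2)$, where $\xi_1$ is deterministic and

$$\|\xi_1\|\le C\mu_Q,\qquad\|\xi_2\|\le C\mu_Q\frac w\ell\big(\ell^\beta+\|G_Q-r_Q\|_Q\big).$$

By Lemma 4, the variance of this conditional mean is at most

$$C\mu_Q^2\Big(\frac{\sigma^2}{\nu\ell^d}+w^2\ell^{2\beta-2}\Big)\le C\sigma^2\mu_Q+C\mu_Q^2w^2\ell^{2\beta-2}.$$

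Suppose that $m\ge2$. Then $\mu_Q\le C$. The formula for the second moment of a Poisson sum, the Cauchy–Schwarz inequality, Lemma 5, (4) and (3) give

$$\mathbb E\|S_Q\|^2\le C(1+\mu_Q)\,\mu_Q\,\sigma^2\big(1+(w/\ell)^2e^{C_1\log^2m}\big)\le C\sigma^2\mu_Q.$$

In both cases $\operatorname{Var}S\le C\sigma^2/\mu+Cw^2\ell^{2\beta-2}$. As $\sigma^2/\mu\le C\delta^2/\varepsilon$ and $w\ell^{\beta-1}\le C\varepsilon^{-C}\delta$, the first claim follows.

*Smooth design.* Now $\delta=\delta_1$ and $w=\delta^{1/\beta}$. Let $k$ be a bounded function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Take

$$S=\frac1{\nu wH^{d-1}}\sum_{U_i\in D}\psi(U_i)\,k\Big(\frac{Z_i-\tilde b(U_i)}w\Big)(W_i-t).$$

Its variance is at most $C\delta^2/\varepsilon$. We have $(r-t)f=(z-b)F$, where $F=f\int_0^1\partial_zr(u,b+s(z-b))\,ds$. The function $F$ takes values in $[c_0f_-,Lf_+]$, and $F(u,\cdot)\in\Sigma(\beta-1,C)$. Taylor's formula gives

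$$\int k(y)\,(wy+\tilde b-b)\,F(u,\tilde b+wy)\,dy=O(w^\beta)+\varrho(u)(\tilde b-b),$$

with $\varrho(u)=F(u,\tilde b(u))+O(w^{\beta-1})$. This proves the second claim. $\square$

**Proposition 7.** *Let $\tau$ be admissible. Suppose that on each $D$, the function $b_\tau$ is uniformly within $e\le1/8$ of a polynomial of degree less than $\gamma$. For $(\log n)^{-3}\le\varepsilon\le1/2$, a sample of size $\varepsilon N$ yields an estimator $\hat b_\tau$, not depending on $e$, such that*

$$\big(\mathbb E\|\hat b_\tau-b_\tau\|_{L^2}^2\big)^{1/2}\le C(e+\varepsilon^{-C}\delta).$$

*The last sentence of Proposition 6 applies here too.*

*Proof.* We use a stochastic approximation in the manner of Robbins and Monro (1951). Fix $D$. Let $\mathcal B$ be the closed convex set of polynomials of degree less than $\gamma$ that are bounded by $3/8$ on $D$. It contains the approximating polynomial $b^\circ$.

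Let $J=\lceil C\log n\rceil$. Take independent samples of sizes $\varepsilon_kN$, where $\varepsilon_k=\varepsilon/(2(J-k+1)^2)$ for $1\le k\le J$. Put $\theta_0=0$ and

$$\theta_k=\operatorname{Proj}_{\mathcal B}\big(\theta_{k-1}-S_k/(2Lf_+)\big),$$

where $S_k$ is the statistic of Proposition 6, computed from the $k$th sample with $\tilde b=\theta_{k-1}$.

Given the past, $S_k=\Gamma_k(\theta_{k-1}-b^\circ)$ up to an error with $L^2$ norm at most $C(e+\varepsilon_k^{-C}\delta)$. Here $\Gamma_k=H^{1-d}\int_D\psi\psi^\top\varrho$ is symmetric, with spectrum in $[c_0f_-/2,2Lf_+]$. Since the projection is nonexpansive, $x_k=(\mathbb E\|\theta_k-b^\circ\|^2)^{1/2}$ satisfies

$$x_k\le(1-c)x_{k-1}+C(e+\varepsilon_k^{-C}\delta).$$

Choose the constant in $J$ so that $(1-c)^J\le1/n$. Since $\sum_j(1-c)^jj^{2C}<\infty$, we get $x_J\le C(e+\varepsilon^{-C}\delta)$. Set $\hat b_\tau=\theta_J$ on $D$, and sum the squared errors over the cubes $D$ with weights $H^{d-1}$. $\square$

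#### Lower bounds

The letters $\delta,h,H,w,K$ now receive new values. Take $Y\in\{-1,1\}$ and give unlabeled points the mark $y=0$. We consider the Poisson process on $\Omega\times\{-1,0,1\}$ with intensity $f(x)(1+yr(x))$ with respect to $\Lambda$. Here $\Lambda$ is $2n\lambda$ on each of the marks $\pm1$, and $4N\lambda$ on the mark $0$.

The function $f$ need not integrate to one. It will be so close to $1$ that $f\ge3/4$ and $f/\int f$ satisfies A3. With probability $1-Ce^{-cn}$, the process contains at least $n$ labeled and $N$ unlabeled points. Given their numbers, these are independent draws from the model $(f/\int f,r)$. It therefore suffices to prove the lower bounds for this process.

Let $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that total variation is at most $\mathsf H$, and that $\mathsf H^2$ is subadditive over products and bounded by the $\chi^2$ divergence. For two Poisson processes, $\mathsf H^2$ is at most the squared $L^2(\Lambda)$ distance between the square roots of the intensities.

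For small $\delta$, put $h=C_2\delta^{1/\beta}$, and define cubes $D$ and functions $b_D$ as follows.

- If $\gamma<\infty$, let $H\in[C_2\delta^{1/\gamma},2C_2\delta^{1/\gamma}]$ be a power of two. Let $D$ range over the dyadic cubes of side $H$ in $[\frac18,\frac38]^{d-1}$. Let $b_D$ be $\delta$ times a fixed nonzero smooth bump with values in $[0,1]$, rescaled to have its support inside $D$.
- If $\gamma=\infty$, take $H=1$, the single cube $D=[0,1]^{d-1}$, and $b_D=\delta$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. For $\omega=(\omega_D)$ with entries in $\{0,1\}$, set

$$b_\omega=\sum_D\omega_Db_D,\qquad T_\omega(u,z)=z-b_\omega(u)\varphi(z/h).$$

Choose $C_2\ge1$ so large that $b_\omega\in\Sigma(\gamma,1/2)$ and $\|T_\omega-z\|_\beta\le1/8$. Then $T_\omega$ increases in $z$. As $\delta\le h/2$, it vanishes exactly at $z=b_\omega(u)$.

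We use Assouad's argument. Suppose that $P_\omega$ is a mixture of laws in the model with boundary $b_\omega$, and that

$$\operatorname{TV}(P_\omega,P_{\omega'})\le1/2\quad\text{whenever $\omega$ and $\omega'$ differ in one entry.}\tag{5}$$

For uniform $\omega$, any estimator misclassifies each point with $0\le z<b_D(u)$ with probability at least $1/4$. Its Bayes risk is thus at least $\frac14\sum_D\int b_D\ge c\delta$.

**Proposition 8.** *The minimax risk is at least $c\,\delta_1$, even if $f\equiv1$ is known.*

*Proof.* Take $f=1$ and $r=t+T_\omega/2$. For neighbouring vertices, $\mathsf H^2\le Cn\delta^2hH^{d-1}\le Cn\delta^{2+\kappa+1/\beta}$. Hence (5) holds for $\delta=c\,\delta_1$. $\square$

**Lemma 9.** *For $0<s\le1$ and an integer $K\ge2$, there is a signed measure $\mu$ on $[1,1+s]$ such that $|\mu|$ is a probability and*

$$\vartheta:=\int v\,d\mu\ge(s/11)^K,\qquad\int v^k\,d\mu=0\quad(2\le k\le K).$$

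*Proof.* Let $L_1,\dots,L_K$ be the Lagrange polynomials for the nodes $v_i=1+si/K$. Then $\sum_iL_i(0)v_i^{k-1}=\mathbf 1_{k=1}$ for $1\le k\le K$. Give $v_i$ the mass $\vartheta L_i(0)/v_i$, where

$$\frac1\vartheta=\sum_i\frac{|L_i(0)|}{v_i}\le\sum_i\frac{(2K/s)^{K-1}}{(i-1)!\,(K-i)!}=\frac{(4K/s)^{K-1}}{(K-1)!}\le\Big(\frac{4e}s\Big)^K.\qquad\square$$

From now on $n\le N<N_*$. This forces $d>2\beta+1$, so that $2(\beta-1)/d<1-3/d$. Put

$$K=\lceil\sqrt{\log N}\rceil,\qquad\delta=\delta_2e^{-C_3K},\qquad w=\frac1{Kn\delta^{2+\kappa}}.$$

In view of Proposition 8 we may assume that $\delta\ge\delta_1$, which gives $w<h$.

*Scales.* Let $z_j=we^{jK}$. For each $j\ge1$ with $z_{j-1}<h$, let $\ell_j$ be the largest power of two not exceeding $(Ne^{2jK})^{-1/d}$. Put $s_j=c_2/j^2$ and $\alpha_j=s_j\ell_j^{\beta-1}$, where $c_2$ is a small constant chosen below, independently of $C_3$.

Since $\delta/w=Ke^{-(3+\kappa)C_3K}N^{-(\beta-1)/d}$, we have

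$$\frac{\delta}{z_{j-1}\ell_j^{\beta-1}}\le2^{\beta-1}K\big(e^{1-3C_3-3j/d}\big)^K\le\Big(\frac{s_j}{11}\Big)^{3K}.\tag{6}$$

The last inequality holds for all $j$ once $C_3$ is large, because $j^6e^{-3j/d}$ is bounded.

As $z_{j-1}<h$ and $\delta=(h/C_2)^\beta$, (6) implies $\ell_j\ge h$ for large $n$. We also have $\ell_j\le H$. This is clear for $\gamma=\infty$. For $\gamma<\infty$, it follows from $\delta_2^{1/\gamma}\ge N^{-\theta/d}$, where $\theta=(d+\beta-1)/(d+3\gamma-1)<1$.

*Blocks.* A block of level $j$ is a dyadic cube $I$ of side $\ell_j$ contained in some $D$. Its *layer* is

$$E_I=I\times\{z:\ z_{j-1}<|z|\le\min(z_j,h)\}.$$

The layers of all blocks in $D$ form a partition of $D\times\{w<|z|\le h\}$.

Let $Q_I$ be the open cube of side $3\ell_j$ centred at $x_I=(u_I,0)$, where $u_I$ is the centre of $I$. Let $B_I$ be a rescaled fixed smooth function with values in $[0,1]$, supported in $Q_I$ and equal to one on $I\times[-\ell_j,\ell_j]\supset E_I$. Everything is restricted to $\Omega$. The blocks of level $j$ split into $3^{d-1}$ *families*, within each of which the cubes $Q_I$ are disjoint.

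*Priors.* Let $\mu_j$ and $\vartheta_j$ be given by Lemma 9 with $s=s_j$, and let $\bar v_j=\int v\,d|\mu_j|$. Each block of level $j$ carries variables $(v_I,\xi_I,\eta_I)\in[1,1+s_j]\times\{-1,1\}^2$, with one of two laws:

$$\text{free: }\ \tfrac14|\mu_j|(dv),\qquad\qquad\text{coupled: }\ \tfrac14\big(|\mu_j|+\xi\eta\,\mu_j\big)(dv).$$

Writing $j$ for the level of $I$ and $D$ for the cube containing it, define

$$a=\frac12+\sum_I\eta_I\alpha_jB_I,\qquad a_I=a-\eta_I\alpha_jB_I,\qquad\chi_I=-\mathbf 1_{E_I}\,\frac{\bar v_j\,b_D(u)\varphi(z/h)\,a_I}{\vartheta_j\alpha_j\,z},$$

$$f=\Big(\prod_{I:\,x\in Q_I}v_I\Big)\Big(1+\sum_I\xi_I\chi_I\Big),\qquad r=t+T_\omega a.\tag{7}$$

Under $P_\omega$ the blocks are independent. Those in $D$ are free if $\omega_D=1$, and coupled if $\omega_D=0$.

Every realization belongs to the model. Indeed, (6) and Lemma 9 give $|\chi_I|\le s_j$. Since $\sum_js_j\le2c_2$, we have $|f-1|\le Cc_2$ and $|a-\frac12|\le Cc_2$.

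Next, the function $y\mapsto T_\omega(x_I+\ell_jy)/\ell_j$ has bounded $\|\cdot\|_\beta$ norm on the rescaled cube. Hence $\alpha_jT_\omega B_I=s_j\ell_j^\beta F_I((x-x_I)/\ell_j)$, with $F_I$ supported in that cube and $\|F_I\|_\beta\le C$. The sum of these terms over one family, with any signs, has norm at most $Cs_j$. So for $c_2$ small enough,

$$\|r-t-z/2\|_\beta\le1/8.$$

Thus A0, A1 and A2' hold with boundary $b_\omega$, we have $|r|\le1/2$, and $f$ is as close to $1$ as required.

To compare neighbouring vertices we use intermediate laws. In these, $b_D\varphi$ is subtracted in $T_\omega$ only on a subset of $D\times[-h,h]$, while the formula for $f$ is unchanged. They need not belong to the model, but they still satisfy $|r|\le1/2$. To *switch* a block $I\subset D$ is to change its law from coupled to free, and to change $T_\omega$ on $E_I$ from $z$ to $z-b_D\varphi$.

**Lemma 10.** *Fix the variables of all blocks other than $I$, a block of level $j$. Let $P$ and $P'$ be the laws of the process on $Q_I$ before and after switching $I$. With $\zeta=8\cdot3^dN\ell_j^d\le Ce^{-2jK}$,*

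$$\mathsf H^2(P,P')\le C\,n\delta^2\lambda(E_I)\,\zeta+C(C\zeta)^{K+1}.$$

*Proof.* We drop the indices of $v,\xi,\eta,\mu,\vartheta,\alpha,\bar v$. The space $Q_I\times\{-1,0,1\}$ has $\Lambda$-measure at most $\zeta$. Write the intensities before and after the switch as $v\rho$ and $v\rho'$. The functions $\rho,\rho'$ depend on $(\xi,\eta)$ but not on $v$, and lie between two positive constants. They have the same integral $M\le C\zeta$, since the terms in $y$ cancel. They differ by at most $C\delta$, and only on $A=E_I\times\{-1,1\}$.

For a function $G$ of $(\xi,\eta)$, put $\langle G\rangle=\frac14\sum_{\xi,\eta}\xi\eta\,G$. Outside $E_I$, $\rho$ does not depend on $\xi$, so $\langle\rho\rangle=0$. On $E_I$, because the layers are disjoint,

$$\rho=V(1+\xi\chi_I)\big(1+yt+yz(a_I+\eta\alpha)\big),$$

where $V$ is the product of the other factors $v_{I'}$ in (7). None of $V,\chi_I,a_I$ depends on $(v,\xi,\eta)$. By the choice of $\chi_I$,

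$$\vartheta\langle\rho\rangle=-\mathbf 1_{E_I}\,y\,\bar v\,V\,b_D\,\varphi\,a_I=\mathbb E_{\rm free}[v(\rho'-\rho)].\tag{8}$$

Integrating (8) with respect to $\Lambda$ gives $\langle M\rangle=0$.

With respect to $\sum_k\Lambda^{\otimes k}/k!$, the Poisson process of intensity $v\rho$ has density $v^ke^{-vM}\prod_{i\le k}\rho(o_i)$ at the marked points $(o_1,\dots,o_k)$. Let $p_k$ and $p_k'$ be the densities of $P$ and $P'$. Let $p_k^\circ$ be the density for the intensity $v\rho$ under the free law. Then

$$p_k-p_k^\circ=\Big\langle\prod_{i\le k}\rho(o_i)\int v^ke^{-vM}\,d\mu(v)\Big\rangle.$$

For $k\le K$, expand the exponential to order $K-k$ and apply Lemma 9. The polynomial part of the integral is

- $\int d\mu-\vartheta M$ for $k=0$, which $\langle\cdot\rangle$ annihilates;
- $\vartheta$ for $k=1$;
- zero for $2\le k\le K$.

Using the trivial bound for $k>K$, we obtain for all $k\ge0$

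$$\big|p_k-p_k^\circ-\mathbf 1_{k=1}\vartheta\langle\rho\rangle\big|\le C^{k+1}(C\zeta)^{(K+1-k)_+}.\tag{9}$$

On the other hand, $p_0'=p_0^\circ$. By (8) and $|e^{-vM}-1|\le C\zeta$ for $k=1$, and by telescoping the product for $k\ge2$,

$$\big|p_1'-p_1^\circ-\vartheta\langle\rho\rangle\big|\le C\zeta\delta\,\mathbf 1_A,\qquad|p_k'-p_k^\circ|\le C^k\delta\sum_{i\le k}\mathbf 1_A(o_i).\tag{10}$$

The terms $\vartheta\langle\rho\rangle$ cancel in $p_1-p_1'$. Since $p_k'\ge C^{-k-1}$, (9) and (10) bound the $\chi^2$ divergence by

$$C\delta^2\Lambda(A)\Big(\zeta^2+\sum_{k\ge2}\frac{C^kk^2\zeta^{k-1}}{k!}\Big)+\sum_{k\ge0}\frac{C^{k+1}}{k!}\,\zeta^k(C\zeta)^{2(K+1-k)_+}.$$

Here $\Lambda(A)=4n\lambda(E_I)$, $C\zeta\le1$, and $k+2(K+1-k)_+\ge K+1$. The lemma follows. $\square$

**Proposition 11.** *If $n\le N<N_*$, then $R_{n,N}\ge c\,\delta_2e^{-C\sqrt{\log n}}$.*

*Proof.* Since $K\le C\sqrt{\log n}$, it is enough to check (5). Let $\omega$ and $\omega'$ differ only at $D$, with $\omega_D=0$. We pass from $P_\omega$ to $P_{\omega'}$ in steps.

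First subtract $b_D\varphi$ on $D\times[-w,w]$. Given all block variables, the squared Hellinger distance is at most $Cn\delta^2wH^{d-1}\le C/K$. This step therefore costs at most $CK^{-1/2}$ in total variation.

Then, for each level $j$ and each family in turn, switch all its blocks in $D$ at once. Condition on the variables of all other blocks, whose law is the same before and after this step. Outside the cubes $Q_I$ being switched, the intensity is deterministic and unchanged. These cubes are disjoint, and the intensity on each involves only the variables of its own block. Both conditional laws are therefore products.

Over the switched blocks, $\sum\lambda(E_I)\le2we^{jK}H^{d-1}$ and $\sum\zeta\le CN$. By Lemma 10 and $K^2\ge\log N$, the conditional squared Hellinger distance is at most

$$Cn\delta^2wH^{d-1}e^{jK}e^{-2jK}+CN(Ce^{-2jK})^K\le Ce^{-jK}+C^{K+1}N^{1-2j}\le Ce^{-jK}.$$

The last step ends at $P_{\omega'}$. Hence

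$$\operatorname{TV}(P_\omega,P_{\omega'})\le CK^{-1/2}+C\sum_{j\ge1}e^{-jK/2}\longrightarrow0.\qquad\square$$

### 4.2 Proof of Theorem 2

*Upper bound.* We use the parameters (2). By A2', every $\tau$ with $|\tau-t|\le c_0/8$ is admissible, $b_\tau$ is Lipschitz with constant $C$, and

$$b_\tau-b=\frac{\tau-t}{\bar a},\qquad\bar a(u)=\int_0^1\partial_zr\big(u,b+s(b_\tau-b)\big)\,ds\in[c_0,L].$$

The function $\bar a$ is Hölder of order $\min(\beta-1,1)$ with constant $C$. Approximating $b$ by its Taylor polynomial and $1/\bar a$ by a constant on each $D$, we may apply Proposition 7 with

$$e\le C\delta+CH^{\min(\beta-1,1)}|\tau-t|=C\delta+o(1)|\tau-t|.\tag{11}$$

The same identity gives

$$\mathbb P(r(X)\ge\tau)-p=-\varpi(\tau)(\tau-t),\qquad f_-/L\le\varpi(\tau)\le f_+/c_0.\tag{12}$$

We first locate $t$ roughly. Let $s=c_0/32$. A regressogram $r_0$ on a fine enough fixed grid, computed from a sample of size $N/16$, satisfies $\|r_0-r\|_\infty\le s$ with probability $1-O(1/n)$. This follows from (1) and Chebyshev's inequality. Let $t_0$ be the empirical upper $p$-quantile of $r_0(X_i)$ in another such sample. By (12) at $\tau=t\pm s$ and Chebyshev's inequality, $|t_0-t|\le2s$ with probability $1-O(1/n)$. We condition on these two samples and work on this event. The interval $\Theta=[t_0-2s,t_0+2s]$ then contains $t$ and has length $c_0/8$.

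Let $J=\lceil C\log n\rceil$, $\varepsilon_k=1/(32(J-k+1)^2)$ and $\tau_0=t_0$. At step $k$, take two new samples of size $\varepsilon_kN$. Compute $\hat b_{\tau_{k-1}}$ from the first. Let $\hat p_k$ be the number of points of the second lying above its graph, divided by $\varepsilon_kN$. Put

$$\tau_k=\operatorname{Proj}_\Theta\big(\tau_{k-1}+(c_0/f_+)(\hat p_k-p)\big).$$

By Proposition 7, (11) and $N^{-1/2}\le\delta$, the error of $\hat p_k$ as an estimate of the probability of $\mathcal L(\tau_{k-1})$ has conditional $L^2$ norm at most $C\varepsilon_k^{-C}\delta+o(1)|\tau_{k-1}-t|$. By (12), $y_k=(\mathbb E|\tau_k-t|^2)^{1/2}$ satisfies

$$y_k\le(1-c+o(1))\,y_{k-1}+C\varepsilon_k^{-C}\delta.$$

As in Proposition 7, this gives $y_J\le C\delta$.

Let $\hat t$ be $\tau_J$ truncated to $[-1,1]$, and compute $\hat b_{\hat t}$ from a last sample of size $N/4$. Proposition 7, (11) and $|b_{\hat t}-b|\le|\hat t-t|/c_0$ give $\mathbb E\|\hat b_{\hat t}-b\|_{L^1}\le C\delta$. The sample sizes add up to less than $N/2$, and the exceptional event contributes $O(1/n)$.

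*Lower bound.* Take $t=0$. For $\gamma<\infty$, the constructions of Section 4.1 have $f=1$ and $r=z/2$ on a neighbourhood of $\{u_1\ge1/2\}$. Redefine them on that half by $f(x)=f(x^*)$ and $r(x)=-r(x^*)$, where $x^*=(1-u_1,u_2,\dots,u_{d-1},-z)$.

The norms of the perturbations at most double, so the assumptions still hold. By symmetry, $\mathbb P(r(X)\ge0)=1/2$ for every realization. Reflect the points of the second half, change the signs of their marks, and superpose them on the first half. The result is a sufficient statistic, and it is the previous process on that half with $\Lambda$ replaced by $2\Lambda$. Propositions 8 and 11 therefore apply with different constants. $\square$

### 4.3 Proof of Corollary 3

Let $s$ be a small constant with $1/s$ an integer. The class $\Sigma(\beta,L)$ is compact in $C^1$. So, replacing a fine regressogram by the closest element of a fine finite net of this class, we obtain $r_0$ within $s$ of $r$ in $C^1$, with probability $1-O(1/n)$. Use half of the sample for this step, and divide $\Omega$ into cubes of side $s$.

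If $|r_0-t|>s$ throughout a cube, the sign of $r-t$ is known on it. On any other cube, $|r-t|\le Cs$. Choose the coordinate $k$ maximizing $|\partial_kr_0|$ at its centre, and stretch the cube by a large constant factor in that direction. For $s$ small, the resulting box lies in $\Omega$, and $\partial_kr$ has a known sign and modulus at least $c_0/(2\sqrt d)$ on it. The set $r^{-1}\{t\}$ is then a graph in the middle quarter of the box.

On this graph $\nabla g$ is parallel to $\nabla r$, so $|\partial_kg|\ge c$. By the implicit function theorem, the graph belongs to $\Sigma(\gamma,C)$. After an affine change of variables, the box satisfies A0–A3 with other constants. Proposition 7, whose proof does not use $\int f=1$, applies to each of these boundedly many boxes. This gives the upper bounds.

For the lower bounds, fix a smooth function $r_1$ with $|r_1|\le3/8$ that satisfies the new conditions with room to spare and equals $t+z/2$ on a cube centred on $\{z=0\}$. The perturbations of Section 4.1 have compact support in the interior of $\Omega$ and can be made as small as desired in $\|\cdot\|_\beta$. They can therefore be built inside this cube instead. The condition on $g$ holds with $g=r_1-t-\frac12b_\omega(u)\varphi_0(z)$, where $\varphi_0$ is a fixed smooth cutoff equal to one near zero. $\square$

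## Bibliography

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. *arXiv:2607.13170*.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35(2):608–633.

Cadre, B. (2006). Kernel estimation of density level sets. *J. Multivariate Anal.*, 97(4):999–1023.

Cavalier, L. (1997). Nonparametric estimation of regression level sets. *Statistics*, 29(2):131–160.

Dau, H. D., Laloë, T., and Servien, R. (2020). Exact asymptotic limit for kernel estimation of regression level sets. *Statist. Probab. Lett.*, 161:108721.

Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., and Urner, R. (2019). When can unlabeled data improve the learning rate? *arXiv:1905.11866*.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, 60(3):505–531.

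Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory*, 9(1):1–18.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 52(2):793–816.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, 18(1):191–219.

Laloë, T. and Servien, R. (2013). Nonparametric estimation of regression level sets using kernel plug-in estimator. *J. Korean Statist. Soc.*, 42(3):301–311.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.*, 27(6):1808–1829.

Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. *J. Econometrics*, 27(3):313–333.

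Rigollet, P. and Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. *Bernoulli*, 15(4):1154–1178.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.*, 22(3):400–407.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*, 3:1305–1321.

Scott, C. and Davenport, M. (2007). Regression level set estimation via cost-sensitive classification. *IEEE Trans. Signal Process.*, 55(6):2752–2757.

Tsybakov, A. B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.*, 25(3):948–969.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47(2):857–883.
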